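\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\begin{document}
\begin{center}
{\LARGE\textbf{A Necessary and Sufficient Condition for Following a Time-varying Linear Leader under Measurement Noises and Any Known Switching Topology}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study integrator agents that measure their neighbors' positions in white noise and must follow a linear time-varying leader with known input and unknown initial state. The directed topology switches in an arbitrary deterministic way, which is known in advance to the designer. No balance, dwell time or joint connectivity is assumed. We determine exactly when some distributed protocol, with no limit on memory or control effort, achieves mean square consensus, and which convergence rates are attainable. Both answers are given by one deterministic quantity, the least cost per doubling of hiding a sequence of doublings of the leader's motion behind cuts of the network over time. As an example, let the leader have an unknown constant velocity and be observed through a relay whose contacts start at times $T_{k+1}=T_k^{\beta}$ and last $(\log T_k)^{\gamma}$, where $\beta>1$ and $\gamma>0$. Consensus is then achievable if and only if $\beta<3/2$ and $\gamma>1$, and no linear protocol achieves it.
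\end{abstract}

\bigskip
\noindent{\Large\textbf{1. Introduction}}
\smallskip

A basic question in the coordination of multi-agent systems is how much interaction a group needs in order to agree. When measurements are exact, the standard answers are joint connectivity conditions on the switching topology \cite{JLM,RB}. When they are noisy, the duration and quality of the contacts matter as well. When the group must follow a moving leader, old information also loses its value, so the answer has to involve the leader and the topology together.

Decreasing gains were used to suppress measurement noises by Huang and Manton \cite{HM} and by Li and Zhang \cite{LZ}. Leonard and Olshevsky \cite{LO} treat a constant target that is measured intermittently. Chen, Wang, Chen and Yin \cite{CWCY} ask for the critical connectivity of noisy consensus. For the first-order averaging protocol on balanced topologies they show that the critical growth exponent of the connectivity windows is $1/2$. Leaders with unmeasured velocity were considered without noise by Hong, Hu and Gao \cite{HHG}. Our starting point is the paper of Shang \cite{Sh}, which adds white measurement noises and takes the leader $\dot x_0=g(t)v_0$, $\dot v_0=a_0(t)$. It proves mean square consensus when the leader can reach every follower at all times and, under switching, the followers' digraph is balanced. Its gain conditions force $\int_0^\infty g^2<\infty$, which excludes a leader with unknown constant velocity. Further sufficient conditions and rates for moving leaders under noise are given in \cite{HF,CWR}, and exponentially unstable leaders over jointly connected networks without noise are treated in \cite{CLH}. Each of these works analyzes a particular family of protocols under a connectivity hypothesis. Limits valid for all protocols are known in the form of data-rate theorems \cite{NE,SM,ZOYS}, which concern time-invariant plants and channels with a steady supply of capacity.

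In this paper we characterize the solvable cases of the problem in \cite{Sh}, for every linear leader with known input and every switching signal known in advance. To a tolerance $\rho(t)$ we attach a number $\Gamma(\rho)\in[0,\infty]$, defined by a deterministic minimization over cuts. We prove that mean square error $O(\rho^2)$ is attainable if and only if $\Gamma(\rho)>0$, and that $o(\rho^2)$ is attainable if and only if $\Gamma(\rho)=\infty$. To our knowledge, no necessary and sufficient condition was available for a moving leader under general switching. The criterion shows that the two kinds of links play different roles. A link from the leader acts as a sensor, whose accuracy grows polynomially with its duration. A link between followers acts as a communication channel, and the accuracy it can convey grows exponentially. The criterion involves sequences of cuts, and an example shows that bounding the cost of each cut separately is not enough.

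Several ideas in the proofs come from elsewhere. Cuts over time are due to Ford and Fulkerson \cite{FF}, and signalling through the state goes back to Witsenhausen \cite{Wi}. Measurements are added inside the network modulo one, as in the scheme of K\"orner and Marton \cite{KM}. Our code recovers from past errors in the manner of tree codes and anytime codes \cite{Sc,SM}, and our decoder adapts the estimators built from tests by Birg\'e \cite{Bi}. Link time is allocated by a matching theorem of Haxell \cite{Ha}.

Section 2 describes the model. Section 3 states the criterion and proves its necessity and sufficiency. Section 4 evaluates it on examples, and Section 5 concludes.

\bigskip
\noindent{\Large\textbf{2. Problem formulation}}
\smallskip

The leader is agent $0$, and the followers form the set $\mathcal V=\{1,\dots,n\}$. The followers are integrators $\dot x_i=u_i$, $x_i\in\mathbb R$, with given initial states. The position of the leader is
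\begin{equation}
x_0(t)=r(t)+\phi(t)^T\theta,\label{leader}
\end{equation}
where $r(t)\in\mathbb R$ and $\phi(t)\in\mathbb R^p$ are known and $\theta\in\mathbb R^p$ is unknown. The output of any linear time-varying system with known input and unknown initial state has this form. For $\xi\in\mathbb R^p$ we write $z_\xi(t)=\phi(t)^T\xi$, and $|\xi|$ is the Euclidean norm.

Follower $i$ knows its own position and the time. For each agent $j\ne i$ it has the record
\begin{equation}
\mathrm dY_{ji}(t)=\sqrt{w_{ji}(t)}\,x_j(t)\,\mathrm dt+\mathrm dW_{ji}(t),\label{meas}
\end{equation}
where the $W_{ji}$ are independent standard Brownian motions and $w_{ji}(t)\ge0$ is the precision of the arc $(j,i)$. There is no other communication.

A \emph{protocol} specifies each $x_i(t)$ as a measurable functional, continuous in $t$, of the records $\{Y_{ji}(\tau):\tau\le t,\ j\ne i\}$. We require that for each $\theta$ the closed loop have a solution with locally bounded second moments. Its law is denoted by $P_\theta$, and we put
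$$
\varepsilon_\theta(t)=\max_{i\in\mathcal V}E_\theta\big(x_i(t)-x_0(t)\big)^2 .
$$
Given a tolerance $\rho(t)>0$, we call the error $O(\rho^2)$ \emph{attainable} if one protocol gives $\varepsilon_\theta(t)=O(\rho(t)^2)$ as $t\to\infty$ for every $\theta$. The same applies to $o(\rho^2)$. Mean square consensus is the error $o(1)$.

\smallskip
\noindent\textbf{Remark 1.}\itshape\quad The measurement $x_j+\sigma_{ji}n_{ji}$ of \cite{Sh}, with $\sigma_{ji}>0$, corresponds to $w_{ji}(t)=\sigma_{ji}^{-2}$ while the arc is present and $w_{ji}(t)=0$ otherwise. Our protocols are the measurement-based distributed protocols of \cite{LZ,Sh}. They may be nonlinear and may use the whole past. Those constructed below have absolutely continuous positions and use no randomization.\normalfont

\bigskip
\noindent{\Large\textbf{3. Convergence analysis}}
\smallskip

We make the following assumptions throughout.\\
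\textbf{(A1)}\quad The functions $r$, $\phi$ and $\rho>0$ are locally absolutely continuous.\\
\textbf{(A2)}\quad The precisions $w_{ji}$ are deterministic, measurable and locally bounded.\\
\textbf{(A3)}\quad The protocol may be designed using $r,\phi,\rho$ and all the $w_{ji}$ on $[0,\infty)$, but not $\theta$.

\smallskip
A \emph{cut} at $(i,t)$ is a vector $s\in[0,t]^n$ with $s_i=t$. It separates the history of each follower $v$ up to time $s_v$ from everything else. Its \emph{boundary} and its \emph{norm} are
$$
\partial s=\{(j,v,\tau):\ j\ne v\in\mathcal V,\ s_j<\tau\le s_v\},\qquad
|\xi|_s^2=|\xi|^2+\sum_{v\in\mathcal V}\int_0^{s_v}w_{0v}z_\xi^2\,\mathrm d\tau .
$$
For a set $F$ of triples $(j,v,\tau)$ we write $\int_Ffw=\sum_{j,v}\int 1_F(j,v,\tau)f(\tau)w_{jv}(\tau)\,\mathrm d\tau$.

A \emph{$\rho$-string} of length $m\ge1$ consists of a follower $i$, times $t_1<\dots<t_m$, cuts $s^l$ at $(i,t_l)$ and vectors $\xi_l\in\mathbb R^p$ such that
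\begin{equation}
z_{\xi_l}(t_l)=\rho(t_l),\qquad |z_{\xi_l}(t_k)|\le\tfrac12\rho(t_k)\quad(k<l).\label{string}
\end{equation}
With $F=\bigcup_l\partial s^l$, define
$$
\mathrm{cost}=\sum_{l=1}^m|\xi_l|_{s^l}^2+\int_F\rho^2w,\qquad
\Gamma(\rho)=\lim_{T\to\infty}\ \inf\Big\{\frac{\mathrm{cost}}m:\ \rho\text{-strings with }t_1\ge T\Big\},
$$
where $\inf\emptyset=\infty$. Our main result is the following.

\smallskip
\noindent\textbf{Theorem 1.}\itshape\quad For the system (\ref{leader}), (\ref{meas}) under Assumptions (A1)--(A3),

(i) the error $O(\rho^2)$ is attainable if and only if $\Gamma(\rho)>0$;

(ii) the error $o(\rho^2)$ is attainable if and only if $\Gamma(\rho)=\infty$.

\noindent In particular, mean square consensus is achievable if and only if $\Gamma(1)=\infty$.\normalfont

\smallskip
\noindent\textbf{Remark 2.}\itshape\quad By (\ref{string}), each $\xi_l$ is a perturbation of the leader that has at least doubled, relative to the tolerance, since the earlier checkpoints. The cut $s^l$ is an attempt to hide it from follower $i$. The cost charges the signal energy of the perturbation in the leader measurements inside the cut, and the capacity of the links that cross the cut. Link time that crosses several of the cuts is charged only once.\normalfont

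\smallskip
We will use two reductions. First, replacing $(x_j,\phi,w)$ by $((x_j-r)/\rho,\ \phi/\rho,\ \rho^2w)$ preserves the model, the strings and their costs. So we may take $r=0$ and $\rho=1$, and we then speak simply of strings. Second, any sequence of cuts $s^l$ at $(i,t_l)$, with $t_l$ increasing, can be made \emph{monotone} by replacing $s^l$ with the coordinatewise minimum of $s^l,\dots,s^m$. This does not increase any norm. Nor does it enlarge $F$, since the boundary of a minimum of cuts lies in the union of their boundaries.

\bigskip
\noindent{\large\textbf{3.1. Necessity}}
\smallskip

The following lemma bounds the number of leaders that a follower can tell apart by successive deadlines.

\smallskip
\noindent\textbf{Lemma 1.}\itshape\quad Let $t_1\le\dots\le t_m$, let $s^1\le\dots\le s^m$ be cuts at $(i,t_l)$, and put $F=\bigcup_l\partial s^l$. Let $\Omega\subset\mathbb R^p$ be finite, with partitions $\mathcal P_0=\{\Omega\},\mathcal P_1,\dots,\mathcal P_m$, the last into single points. Suppose that every cell of $\mathcal P_{l-1}$ has $|\cdot|_{s^l}$-diameter at most $D$. Suppose also that it is either a cell of $\mathcal P_l$, or a union of two such cells with $|z_{\theta-\theta'}(t_l)|\ge\delta$ whenever $\theta,\theta'$ lie in different ones. If $\varepsilon_\theta\le e$ for all $\theta\in\Omega$, where $e$ is nonincreasing, then for $0<\zeta<1$,
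\begin{equation}
\log|\Omega|\le m\Big(\frac{D^2}2+\zeta+\frac{4e(t_1)}{\delta^2}\log\frac1\zeta\Big)+2\int_Few.\label{info}
\end{equation}\normalfont

\noindent\textbf{Proof.} Let $P^0$ be the law under which the records are independent Brownian motions. By Girsanov's theorem \cite[Ch.~7]{LS}, on $[0,t_m]$ the law $P_\theta$ has the density
\begin{equation}
\mathcal L_\theta=\exp\sum_{j,v}\int_0^{t_m}\Big(\sqrt{w_{jv}}\,x_j\,\mathrm dY_{jv}-\tfrac12w_{jv}x_j^2\,\mathrm d\tau\Big),\qquad x_0=z_\theta .\label{girs}
\end{equation}
Fix a representative in each cell, and let $\theta^l$ represent the cell of $\theta$ in $\mathcal P_l$. Put $s^0=0$ and $s^{m+1}=(t_m,\dots,t_m)$. For $1\le l\le m+1$ and $s_v^{l-1}<\tau\le s_v^l$, define a false signal on the arc $(j,v)$ by
$$
\tilde x_{jv}(\tau)=\begin{cases}z_{\theta^{l-1}}(\tau),&j=0,\\ x_j(\tau),&j\ne0,\ \tau\le s_j^l,\\ x_v(\tau),&j\ne0,\ \tau>s_j^l.\end{cases}
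$$
Let $\Lambda_l(\theta)$ be the exponential (\ref{girs}) with $\tilde x_{jv}$ in place of $x_j$ and with the integrals taken over $(s_v^{l-1},s_v^l]$. It depends on $\theta$ only through its cell in $\mathcal P_{l-1}$.

Let $\mathcal G_l$ be generated by the $Y_{jv}(\tau)$ with $\tau\le s_v^l$. Then $\Lambda_l$ and $x_i(t_l)$ are $\mathcal G_l$-measurable. Under $P^0$ the increments of the $Y_{jv}$ on $(s_v^{l-1},s_v^l]$ are independent of $\mathcal G_{l-1}$. The false signals in $\Lambda_l$ are adapted to the filtration generated by $\mathcal G_{l-1}$ and these increments. Hence $\Lambda_l$ is the terminal value of an exponential supermartingale, and $E^0[\Lambda_l\mid\mathcal G_{l-1}]\le1$.

Given a cell of $\mathcal P_{l-1}$, guess the subcell in $\mathcal P_l$ that contains a point $\theta'$ with $z_{\theta'}(t_l)$ nearest to $x_i(t_l)$. Let $\iota_l(\theta)=1$ if the guess made for the cell of $\theta$ misses $\theta$, and $\iota_l(\theta)=0$ otherwise. The sum of $\zeta^{\iota_l}$ over the subcells of a cell is at most $1+\zeta$. Write $\Lambda=\prod_{l\le m+1}\Lambda_l$ and $\iota=\sum_{l\le m}\iota_l$. Conditioning on $\mathcal G_m,\dots,\mathcal G_0$ in turn, and summing over subcells between these steps, gives
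$$
\sum_{\theta\in\Omega}E_\theta\Big[\frac{\Lambda(\theta)}{\mathcal L_\theta}\zeta^{\iota(\theta)}\Big]=\sum_{\theta\in\Omega}E^0\big[\Lambda(\theta)\zeta^{\iota(\theta)}\big]\le(1+\zeta)^m .
$$
By Jensen's inequality,
$$
\log|\Omega|\le m\zeta+\max_{\theta\in\Omega}\Big(E_\theta\log\frac{\mathcal L_\theta}{\Lambda(\theta)}+E_\theta\iota(\theta)\log\frac1\zeta\Big).
$$
A miss implies $|x_i(t_l)-x_0(t_l)|\ge\delta/2$, so $E_\theta\iota\le4me(t_1)/\delta^2$. Moreover,
$$
E_\theta\log\frac{\mathcal L_\theta}{\Lambda(\theta)}=\frac12\sum_{j,v}E_\theta\int_0^{t_m}w_{jv}(x_j-\tilde x_{jv})^2\mathrm d\tau
\le\frac12\sum_{l=1}^m|\theta-\theta^{l-1}|_{s^l}^2+2\int_Few .
$$
Here we used that $\theta^m=\theta$, that the signals between followers are altered only on $F$, and that $E_\theta(x_j-x_v)^2\le4e$. This proves (\ref{info}). $\Box$

\smallskip
\noindent\textbf{Proof of necessity in Theorem 1.} Take $\rho=1$ and a protocol with error $O(1)$ in case (i), or $o(1)$ in case (ii). By (\ref{girs}) and Fatou's lemma, $\sup_{\tau\ge t}\varepsilon_\theta(\tau)$ is lower semicontinuous in $\theta$. Hence there is a bounded set $\Theta$ of positive volume for which
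$e(t)=\sup_{\theta\in\Theta}\sup_{\tau\ge t}\varepsilon_\theta(\tau)$
is finite. In case (ii), Egorov's theorem lets us also require $e(t)\to0$.

Averaging over translations gives a constant $\omega>0$ such that every finite set of Euclidean diameter at most $1$ has a translate with at least the fraction $\omega$ of its points in $\Theta$. The geometric hypotheses of Lemma 1 survive translation and restriction. So whenever they hold with $D\le1$, inequality (\ref{info}) holds for our $e$ with $\log(\omega|\Omega|)$ on the left.

Suppose the assertion fails. Then there is a sequence of strings with $t_1\to\infty$ along which $L=\mathrm{cost}/m$ tends to $0$ in case (i), or is bounded in case (ii). In both cases $L$ is bounded and $Le(t_1)\to0$. Passing to a subsequence, we may suppose that $m$ is bounded or that $m\to\infty$.

\emph{Case 1: $m$ is bounded.} Let $c=Lm$ and $\lambda^2=1/(4c)$. Fix $J$, and use $J$ stages that are all equal to $(t_1,s^1)$. Take $\Omega=\{a2^{-J}\lambda\xi_1:a=0,\dots,2^J-1\}$, partitioned by the leading binary digits of $a$. Then $D=1/2$ and $\delta=\lambda2^{-J}$ are admissible. With $\zeta=1/8$ we obtain
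$$
J\log2+\log\omega\le J/4+2e(0)c+o(1).
$$
Since $c$ is bounded, this is false for large $J$.

\emph{Case 2: $m\to\infty$.} For each $T$ we have $\int_Few\le e(0)\sum_{j,v}\int_0^Tw_{jv}+e(T)Lm$. Therefore $\int_Few=o(m)$. Discard the elements with $|\xi_l|^2_{s^l}>2L$, which are at most half of the string, and make the cuts monotone. Put $b=2\cdot21^p$, keep $Jb$ elements with $J=\lfloor m/(2b)\rfloor$, and divide them into consecutive blocks $B_1,\dots,B_J$ of size $b$. The norms
$$
\nu_l(\xi)=\max\Big\{\frac{|\xi|_{s^l}}{\sqrt{2L}},\ \max_{k\le l}|z_\xi(t_k)|\Big\}
$$
increase with $l$, and $\nu_l(\xi_{l'})\le1$ for $l\le l'$.

The \emph{sum} of a word $(l_j,\dots,l_J)\in B_j\times\dots\times B_J$ is $\xi_{l_j}+\dots+\xi_{l_J}$. We construct sets $\Omega_j$ of such words backwards, starting from the empty word. For $j\ge2$ the sums of $\Omega_j$ will have $\nu_{(j-1)b}$-diameter at most $1/4$. Given $\Omega_{j+1}$, the sums of $B_j\times\Omega_{j+1}$ lie in a $\nu_{(j-1)b}$-ball of radius $5/4$. This ball is covered by $21^p$ balls of radius $1/8$. The most popular one defines $\Omega_j$, and $|\Omega_j|\ge2|\Omega_{j+1}|$. Finally put $\Omega_1=B_1\times\Omega_2$.

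Let $\mathcal P_l$ group the words of $\Omega_1$ according to which of the indices $1,\dots,l$ they contain. Take $l\in B_j$ and two words in one cell of $\mathcal P_{l-1}$. Their first $j-1$ letters agree, their $j$th letters either agree or are both at least $l$, and their tails lie in $\Omega_{j+1}$. So their sums are at $\nu_l$-distance at most $3$. If $\mathcal P_l$ separates them, one has the $j$th letter $l$ and the other a larger one. By (\ref{string}), the values of $z(t_l)$ at the two sums then differ by at least $1-\frac12-\frac14=\frac14$.

Let $\Omega$ consist of the sums multiplied by $\lambda$, where $9\lambda^2L=1/(8b)$. Then $|\Omega|\ge2^J$, and we may take $D^2/2=\zeta=1/(8b)$ and $\delta=\lambda/4$. Since $e(t_1)/\delta^2=O(Le(t_1))\to0$, we obtain $J\log2+\log\omega\le J/4+o(J)$. This is again a contradiction. $\Box$

\bigskip
\noindent{\large\textbf{3.2. Sufficiency}}
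\smallskip

Call a $\rho$-string \emph{regular} if $|z_{\xi_l}|\le\rho$ on $[0,t_l]$ for all $l$, and $|z_{\xi_l}|\le\rho/4$ on $[0,t_{l-1}]$ for $l\ge2$. Only regular strings have to be examined.

\smallskip
\noindent\textbf{Theorem 2.}\itshape\quad Assume (A1)--(A3). Suppose there are $T$ and $A$ such that every regular $\rho$-string with $t_1\ge T$ satisfies $m\le A\cdot\mathrm{cost}$. Then the error $O(\rho^2)$ is attainable, uniformly for $\theta$ in bounded sets.\normalfont

\smallskip
The construction has three parts. We select times, called checks, at which a follower needs a bounded amount of fresh information (Lemma 2). We reserve separate link time for each check (Lemma 3). We then find a code under which the errors made at one check are repaired at later ones (Lemma 4).

We begin by removing $T$ from the hypothesis. In any regular string, the number of elements with $|\xi_l|>1$ is at most the cost. The vectors with $|\xi_l|\le1$ and $t_l<T$ are uniformly separated by (\ref{string}), so their number is at most some constant $A_0$. Thus $m\le A_0+(A+1)\,\mathrm{cost}$. Multiplying $\rho$ by a constant multiplies all costs by its square and does not change the conclusion. We may therefore assume that $r=0$, $\rho=1$ and
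\begin{equation}
\mathrm{cost}\ge L_0(m-A_0)\quad\text{for all regular strings},\label{hyp}
\end{equation}
where $L_0=L_0(n,p)$ will be chosen in Lemma 3.

\smallskip
\noindent\emph{Checks.} The norms
$$
\|\xi\|_t=\max\Big\{|\xi|,\ \max_{\tau\le t}|z_\xi(\tau)|\Big\}
$$
are continuous and nondecreasing in $t$. Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis, and let $d_h(\xi,t)$ be the $\|\cdot\|_t$-distance from $\xi$ to $\mathrm{span}(\mathbf e_1,\dots,\mathbf e_h)$. Thus $d_0(\xi,t)=\|\xi\|_t$ and $d_p=0$. Put $\mu_h(t)=d_{h-1}(\mathbf e_h,t)$. For $\tau\le t$ we have
\begin{equation}
\Big|d_{h-1}(\xi,\tau)-\frac{\mu_h(\tau)}{\mu_h(t)}\,d_{h-1}(\xi,t)\Big|\le2d_h(\xi,t).\label{tri}
\end{equation}
Indeed, the left side vanishes on $\mathrm{span}(\mathbf e_1,\dots,\mathbf e_h)$ and is $2$-Lipschitz for $\|\cdot\|_t$.

For $1\le h\le p$ and $a=0,1,\dots$, place a \emph{check of level $h$} at the first time, if any, at which $\mu_h=2^a\mu_h(0)$. A bounded interval contains finitely many checks. From now on $l$ denotes a check and $t_l$ its time. With $R=32^p$, a check $l$ of level $h$ is responsible for the set
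$$
\mathcal K_l=\{\xi:\ d_{h-1}(\xi,t_l)=1,\ d_h(\xi,t_l)\le\tfrac18,\ \|\xi\|_{t_l}\le R\}.
$$

\noindent\textbf{Lemma 2.}\itshape\quad (a) If $l,l'$ have the same level, $t_l<t_{l'}$, $\xi\in\mathcal K_l$ and $\xi'\in\mathcal K_{l'}$, then $\|\xi-\xi'\|_{t_l}\ge1/4$.

(b) For $\xi\ne0$ and $t\ge0$ there are a check $l$ with $t_l\le t$ and a number $c\ge\|\xi\|_t/R$ such that $\xi/c\in\mathcal K_l$.

(c) Let $q=p4^p+1$, $S\ge12$ and $\|\xi\|_t\ge S^q\max\{1,\|\xi\|_0\}$. Then some level has two checks, at most $4^p\log_2S+1$ steps apart, whose times $\tau<\tau'\le t$ satisfy $\|\xi\|_{\tau'}\ge S\max\{1,\|\xi\|_\tau\}$.\normalfont

\smallskip
\noindent\textbf{Proof.} (a) By (\ref{tri}), $d_{h-1}(\xi',t_l)\le\frac12+\frac14$, while $d_{h-1}(\xi,t_l)=1$.

(b) Let $h\ge1$ be the least index with $d_h(\xi,t)\le32^{-h}\|\xi\|_t$. Then $d_{h-1}(\xi,t)\ge32^{1-h}\|\xi\|_t$. Let $l$ be the last check of level $h$ up to time $t$, and put $c=d_{h-1}(\xi,t_l)$. By (\ref{tri}), $c\ge d_{h-1}(\xi,t)/4$. Hence $d_h(\xi,t_l)\le c/8$ and $\|\xi\|_{t_l}\le\|\xi\|_t\le Rc$.

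(c) Put $\delta_h=S^{-4^h}$, so that $12S\delta_h\le\delta_{h-1}^2$. Let $h\ge1$ be the least index with $d_h(\xi,t)\le\delta_h\|\xi\|_t$. Let $\tau'$ be the time of the last check of level $h$ up to $t$. By (\ref{tri}),
$$
\|\xi\|_{\tau'}\ge(\delta_{h-1}/2-2\delta_h)\|\xi\|_t\ge\delta_{h-1}\|\xi\|_t/4 .
$$
Let $\tau$ be the time of the check of level $h$ that comes $\lceil\log_2(1/\delta_h)\rceil$ steps earlier. If there is none, put $\tau=0$ and stop. Stop also if $\|\xi\|_{\tau'}\ge S\|\xi\|_\tau$. Otherwise $\|\xi\|_\tau\ge\delta_{h-1}\|\xi\|_t/(4S)\ge S^{-4^p}\|\xi\|_t$, and (\ref{tri}) gives
$$
d_{h-1}(\xi,\tau)\le3\delta_h\|\xi\|_t\le\delta_{h-1}\|\xi\|_\tau .
$$
This is impossible for $h=1$. For $h>1$, repeat the procedure with $\tau$ in place of $t$; the level then decreases. We stop within $p$ rounds. At that point $\|\xi\|_{\tau'}$ is at least $S^{-p4^p}$ times the original norm, hence at least $S\max\{1,\|\xi\|_0\}$. Either way of stopping gives the claim. $\Box$

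\smallskip
\noindent\emph{Allocation of link time.} Divide the time axis of each arc $(j,v)$ between followers into consecutive closed intervals with $\int w_{jv}=1$, called \emph{slots}. A final part of mass less than $1$ may be left over. Fix a target follower $i$. A \emph{plan} for check $l$ is a tree of followers directed towards $i$, with one slot on each of its arcs, subject to a timing condition. Put $s_i=t_l$. For any other vertex $v$ of the tree let $s_v$ be the start of its outgoing slot, and off the tree put $s_v=0$. The condition is that every slot entering $v$ ends by time $s_v$. The vector $s$ is a cut at $(i,t_l)$. The plan \emph{serves} $l$ if
\begin{equation}
|\xi|_s^2>2pR^2\quad\text{for every $\xi$ within $\|\cdot\|_{t_l}$-distance $1/16$ of }\mathcal K_l .\label{serve}
\end{equation}

We use Haxell's theorem \cite{Ha} in the following form. Let $\mathcal H_1,\dots,\mathcal H_N$ be finite families of sets of size at most $n$. Suppose that, for every nonempty $I$, no set of at most $(2n-1)(|I|-1)$ elements meets all members of $\bigcup_{l\in I}\mathcal H_l$. Then one can choose pairwise disjoint sets, one from each family.

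\smallskip
\noindent\textbf{Lemma 3.}\itshape\quad If (\ref{hyp}) holds with $L_0=L_0(n,p)$ large enough, then all but finitely many checks can be served by plans no two of which share a slot.\normalfont

\smallskip
\noindent\textbf{Proof.} Call a nonempty finite set $I$ of checks \emph{blocked} if some set $\mathcal F$ of at most $2n|I|$ slots meets every plan that serves a member of $I$. We show that blocked sets have bounded size.

For $l\in I$, choose among the plans avoiding $\mathcal F$ one whose cut $s^l$ has the largest sum of coordinates. Every slot of an arc $(j,v)$ that is contained in $(s_j^l,s_v^l]$ belongs to $\mathcal F$. Otherwise we could attach $j$ to $v$ by this slot and increase the sum; no cycle arises, because descendants of $j$ have smaller coordinates than $j$. Apart from such slots, the interval $(s_j^l,s_v^l]$ has mass at most $2$. Hence the union $F$ of the boundaries satisfies $\int_Fw\le(2n+2n^2)|I|$.

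The chosen plans do not serve their checks. So there are vectors $\xi_l$ within $1/16$ of $\mathcal K_l$ with $|\xi_l|_{s^l}^2\le2pR^2$. Keep at least $|I|/p$ checks of one level, order them by time, and make their cuts monotone. By Lemma 2(a), $\|\xi_l-\xi_{l'}\|_{t_l}\ge1/8$ when $t_l<t_{l'}$.

Divide these checks into consecutive blocks of size $b'=(64R+65)^p+1$. Take a complete block other than the first, and let $\tau$ be the last time in the preceding block. All vectors of the block satisfy $\|\xi_l\|_\tau\le R+1$. So two of them, with $t_l<t_{l'}$, are within $\|\cdot\|_\tau$-distance $1/32$. The vector $\xi=8(\xi_l-\xi_{l'})$ has $\|\xi\|_\tau\le1/4$ and $\|\xi\|_{t_l}\ge1$. Thus $|z_\xi|$ first reaches $1$ at a time $t\in(\tau,t_l]$, and after a change of sign $z_\xi(t)=1$. The cut $s_v=\min\{s_v^l,t\}$ at $(i,t)$ satisfies $\partial s\subset\partial s^l$ and $|\xi|_s^2\le512pR^2$.

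The triples $(t,s,\xi)$ from the different blocks form a regular string. Its length is at least $|I|/(pb')-2$, and its cost is at most $C_0|I|$ with $C_0=2n+2n^2+512pR^2$. For $L_0=2pb'C_0$, inequality (\ref{hyp}) bounds $|I|$.

A disjoint union of blocked sets is blocked. Hence, after finitely many checks are removed, no blocked set remains. Haxell's theorem now applies to every finite set of the remaining checks. Each check has finitely many plans, so compactness gives a simultaneous choice for all of them. $\Box$

\smallskip
\noindent\emph{The statistic of a check.} Let $l$ be served by a plan with cut $s$. By John's theorem there is a matrix $H$ with $\|\xi\|_{t_l}\le|H\xi|\le\sqrt p\,\|\xi\|_{t_l}$. Put
$$
M=H^{-T}\Big(\sum_v\int_0^{s_v}w_{0v}\phi\phi^T\mathrm d\tau\Big)H^{-1}.
$$
Let $\Pi$ be the spectral projection of $M$ for the eigenvalues at least $1$, and let $M^+$ be the pseudoinverse. Define
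$$
\Psi_l=\Pi H,\qquad Z_{lv}=M^+\Pi H^{-T}\int_0^{s_v}\sqrt{w_{0v}}\,\phi\,\mathrm dY_{0v},\qquad N_l=\sum_v\lfloor Z_{lv}\rfloor\in\mathbb Z^p ,
$$
with integer parts taken coordinatewise. Follower $v$ knows $Z_{lv}$ at time $s_v$. The sum $Z_l=\sum_vZ_{lv}$ is Gaussian, with mean $\Psi_l\theta$ and covariance $M^+\Pi\le\mathrm{Id}$. Furthermore,
\begin{equation}
|\Psi_l\xi|\le\sqrt p\,\|\xi\|_{t_l}\ \text{ for all }\xi,\qquad|\Psi_l\xi|\ge\tfrac1{16}\ \text{ for }\xi\in\mathcal K_l.\label{psi}
\end{equation}
If the second bound failed, then $\xi'=H^{-1}(\mathrm{Id}-\Pi)H\xi$ would be within $1/16$ of $\xi$. It would also satisfy $|\xi'|_s^2\le2|H\xi'|^2\le2pR^2$, contrary to (\ref{serve}).

\smallskip
\noindent\emph{The code.} At check $l$ the target will receive a noisy value $U_l$ of $\alpha_l^TN_l$ modulo $1$. The vectors $\alpha_l\in(\mathbb R/\mathbb Z)^p$ are still to be chosen. Write $|y|_{\mathbb T}$ for the distance from $y$ to $\mathbb Z$. Put $Q=4(2R)^{3q}$, and fix $K$ so large that a chi-square variable with at most $pk$ degrees of freedom satisfies
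\begin{equation}
P(\chi^2\ge Kk)\le2^{pk/2}e^{-Kk/4}\le Q^{-(p+3)k},\qquad k\ge1.\label{chi}
\end{equation}
For a set $I$ of $k$ served checks, let $\Sigma_I$ be the covariance of $(Z_l)_{l\in I}$, which does not depend on $\theta$. Define
$$
\mathcal E_I=\{\Sigma_I^{1/2}y:\ |y|^2\le Kk\}+[-n-\sqrt p,\ n+\sqrt p\,]^{pk}.
$$
Given $\epsilon>0$, we say that $\theta'$ \emph{fits} $(U_l)_{l\in I}$ if there is an integer vector
$$
N'\in(\Psi_l\theta')_{l\in I}+\mathcal E_I\qquad\text{with}\qquad\sum_{l\in I}|U_l-\alpha_l^TN'_l|_{\mathbb T}^2<\epsilon^2k .
$$
Two points $\theta',\theta''$ form a \emph{pair of order $k$ at time $t$} if
$$
\|\theta'\|_0\le2^k,\qquad\|\theta''\|_0\le2^k,\qquad Q^k<\|\theta'-\theta''\|_t\le Q^{k+1}.
$$

\noindent\textbf{Lemma 4.}\itshape\quad There are $k_0$, $\epsilon>0$ and vectors $\alpha_l$ with the following property. For every $t$ and every pair of order $k\ge k_0$ at time $t$, there is a set $I$ of $k$ served checks, with times at most $t$, such that no data $(U_l)_{l\in I}$ are fitted by both points of the pair.\normalfont

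\smallskip
\noindent\textbf{Proof.} In this proof $C$ denotes constants depending only on $n$ and $p$. Take $k_0$ larger than the number of unserved checks.

We first list the sets $I$ to be used. Let $k\ge k_0$ and $S=(2R)^{3k}$. Consider two checks of one level, at most $4^p\log_2S+1$ steps apart, with times $\tau<\tau'$. Fix a maximal $1$-separated subset of the ball of radius $Q^{k+1}$ for $\|\cdot\|_{\tau'}$, and let $\bar\xi$ be one of its points. If at least $k$ served checks have $t_l\in[\tau,\tau']$ and $|\Psi_l\bar\xi|\ge2^k$, choose a set $I$ of $k$ of them and call $(I,\bar\xi)$ a \emph{test of order $k$}. A given time lies in at most $Ck^2$ of the intervals $[\tau,\tau']$, and each interval yields at most $(3Q^{k+1})^p$ tests. So each check occurs in at most $C^k$ tests of order $k$.

Let $\xi$ be the difference of a pair of order $k$ at time $t$. Since $Q^k\ge2^{k+1}S^q$, Lemma 2(c) supplies times $\tau<\tau'\le t$. Choose $\tau_j\in[\tau,\tau']$ with $\|\xi\|_{\tau_j}=(2R)^{-j}\|\xi\|_{\tau'}$ for $0\le j\le2k$. For $j<2k$, Lemma 2(b) at time $\tau_j$ gives a check $l$ with $\|\xi\|_{t_l}\ge\|\xi\|_{\tau_j}/R$, and hence with $t_l\in(\tau_{j+1},\tau_j]$. By (\ref{psi}),
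$$
|\Psi_l\xi|\ge\frac{\|\xi\|_{\tau_j}}{16R}\ge\frac{(2R)^k}8\ge2^k+\sqrt p .
$$
At least $k$ of these $2k$ checks are served. Therefore a net point $\bar\xi$ with $\|\xi-\bar\xi\|_{\tau'}\le1$ carries a test $(I,\bar\xi)$, and we assign this $I$ to the pair. If both points fit the same data, the difference $\Delta$ of their integer vectors satisfies
\begin{equation}
\Delta\in\mathbb Z^{pk}\cap\big((\Psi_l\bar\xi)_{l\in I}+3\mathcal E_I\big),\qquad\sum_{l\in I}|\alpha_l^T\Delta_l|_{\mathbb T}^2<4\epsilon^2k.\label{bad}
\end{equation}
It remains to choose the $\alpha_l$ so that (\ref{bad}) holds for no test.

The diagonal entries of $\Sigma_I$ are at most $1$, so the coordinates of points of $3\mathcal E_I$ are at most $C\sqrt k$ in absolute value. After enlarging $k_0$, the first condition in (\ref{bad}) forces $\Delta_l\ne0$ for all $l\in I$. The unit cubes centered at the vectors $\Delta$ satisfying that condition lie in a translate of $\{(\Sigma_I+\mathrm{Id})^{1/2}y:|y|^2\le Ck\}$. By Hadamard's inequality $\det(\Sigma_I+\mathrm{Id})\le2^{pk}$, so there are at most $C^k$ such vectors.

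Choose the $\alpha_l$ independently and uniformly. For each test and each such $\Delta$, call the second condition in (\ref{bad}) a \emph{bad event of order $k$}. The variables $\alpha_l^T\Delta_l$ are independent and uniform modulo $1$. So the probability of this event is at most the volume of a ball of radius $2\epsilon\sqrt k$ in $\mathbb R^k$, which is at most $(9\epsilon)^k$. Each $\alpha_l$ is involved in at most $C_1^k$ bad events of order $k$, where $C_1=C_1(n,p)\ge1$.

Give a bad event of order $k$ the weight $(4C_1)^{-k}$. The events that involve one variable have total weight at most $1/3$. Hence the product of $(1-\text{weight})$ over the events sharing a variable with a given event of order $k$ is at least $(2/3)^k$. For $\epsilon=1/(54C_1)$ we have $(9\epsilon)^k=(4C_1)^{-k}(2/3)^k$. The Lov\'asz local lemma \cite[Lemma 5.1.1]{AS} thus shows that any finite collection of bad events can be avoided. They are open subsets of a compact product of tori, so all of them can be avoided at once. $\Box$

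\smallskip
\noindent\textbf{Proof of Theorem 2.} Apply Lemmas 3 and 4 to each target $i$, and put $B=\sqrt{nK}/\epsilon$. Suppose for the moment that, in each slot of an arc $(j,v)$ and for each target, $j$ can send a number $y\in[0,1)$ known at the start of the slot. Suppose that $v$ receives it at the end of the slot with an added $N(0,B^{-2})$ noise, and that for a fixed target these noises are independent. Step 3 realizes this by motion.

\emph{Step 1: transmission.} In the plan of check $l$, each vertex $v$ adds $\alpha_l^T\lfloor Z_{lv}\rfloor$ to the numbers received from its children and reduces the sum modulo $1$. If $v\ne i$, it sends the result in its outgoing slot. At time $t_l$ the target holds
$$
U_l=\alpha_l^TN_l+\eta_l\pmod 1,
$$
where the $\eta_l$ are independent centered Gaussian variables of variance at most $n/B^2$.

\emph{Step 2: estimation.} Fix $t$ and a maximal $1$-separated set $\mathcal X\subset\mathbb R^p$ for $\|\cdot\|_t$. Assign to each pair in $\mathcal X$ of order at least $k_0$ a set $I$ as in Lemma 4. The \emph{index} of $\theta'\in\mathcal X$ is the least $k\ge k_0$ such that $\|\theta'\|_0\le2^k$ and $\theta'$ fits the data of every pair of order at least $k$ to which it belongs. Two points of index at most $k$ are within distance $Q^k$ of each other. Otherwise they would form a pair of order at least $k$, and both would fit its data. Let $\hat\theta_i(t)$ be the first point of least index in a fixed enumeration of $\mathcal X$.

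Choose $\theta^*\in\mathcal X$ with $\|\theta^*-\theta\|_t\le1$, and let $\kappa$ be its index. Then $\|\hat\theta_i(t)-\theta\|_t\le1+Q^\kappa$. Let $I$ be any set of $k$ served checks up to time $t$. The coordinates of $N_l-Z_l$ and of $\Psi_l(\theta-\theta^*)$ are bounded by $n$ and $\sqrt p$, respectively. Applying (\ref{chi}) to $(Z_l)_{l\in I}$ and to $(\eta_l)_{l\in I}$, we see that $\theta^*$ fits, with $N'=(N_l)_{l\in I}$, except with probability $2Q^{-(p+3)k}$. The point $\theta^*$ belongs to at most $(3Q^{k+1})^p$ pairs of order $k$. So for $k\ge k_0$ with $2^k\ge\|\theta\|_0+1$,
$$
P_\theta(\kappa>k)\le\sum_{k'\ge k}2(3Q^{k'+1})^pQ^{-(p+3)k'}\le4(3Q)^pQ^{-3k}.
$$
Consequently
\begin{equation}
\sup_{t\ge0}E_\theta\|\hat\theta_i(t)-\theta\|_t^2<\infty,\quad\text{uniformly for $\theta$ in bounded sets.}\label{est}
\end{equation}

\emph{Step 3: motion.} Choose times $0=\tau_0<\tau_1<\dots\to\infty$ with $\|\cdot\|_{\tau_{a+1}}\le2\|\cdot\|_{\tau_a}$. On $[\tau_a,\tau_{a+1}]$ let $\bar\theta_j$ move linearly from $\hat\theta_j(\tau_{a-1})$ to $\hat\theta_j(\tau_a)$, where $\hat\theta_j(\tau_{-1})=0$. The nominal position of follower $j$ is
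$$
\bar x_j(t)=\phi(t)^T\bar\theta_j(t)+x_j(0)\max\{1-t,0\}.
$$
By (\ref{est}) its mean square error is bounded. On any bounded interval, $\bar x_j$ lies in a deterministic finite-dimensional space of functions.

For each slot of an arc $(j,v)$ and each target we choose a Lipschitz waveform $f$, vanishing outside the slot, with $|f|\le2$ and $\int w_{jv}f^2=1$. We require $\int w_{jv}f\tilde f=0$ whenever $\tilde f$ is a possible nominal position of $j$ or another waveform of $j$. Each slot overlaps finitely many others. So, when the waveforms are chosen one at a time, each new one must annihilate finitely many integrable functions.

On a slot $[a,a']$, consider $f_k(t)=\sqrt2\sin(k\pi(t-a)/(a'-a))$. By the Riemann--Lebesgue lemma, $\int w_{jv}f_k^2\to1$ and the values of the constraints at $f_k$ tend to $0$. The constraints define a linear map from the span of the $f_k$ onto a finite-dimensional space. A fixed right inverse of this map gives corrections that tend to $0$ uniformly and make the constraints exact. Correcting and normalizing $f_k$ for a large $k$ gives the waveform.

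Follower $j$ moves along $x_j=\bar x_j+B\sum yf$, where the sum runs over its waveforms and $y$ is the number to be sent, or $0$ if there is none. The receiver computes
$$
B^{-1}\int\sqrt{w_{jv}}\,f\,\mathrm dY_{jv}=y+B^{-1}\int\sqrt{w_{jv}}\,f\,\mathrm dW_{jv}.
$$
This is the channel assumed above. Decisions are taken at a locally finite set of deterministic times, so the closed loop is well defined. At most $n^2$ waveforms of $j$ are nonzero at any time, and hence $|x_j-\bar x_j|\le2n^2B$. The mean square error is therefore bounded. $\Box$

\smallskip
\noindent\textbf{Proof of sufficiency in Theorem 1.} Part (i) is contained in Theorem 2. For (ii), take $\rho=1$. Choose $T_1<T_2<\dots\to\infty$ such that strings starting at or after $T_k$ have cost at least $8^k$ times their length. Let $\tilde\rho$ be piecewise linear and nonincreasing, with $\tilde\rho(T_k)=2^{-k}$.

Consider a regular $\tilde\rho$-string of cost $c$ with $t_1\ge T_1$, and let $m_k$ of its times lie in $[T_k,T_{k+1})$. On this interval $\tilde\rho$ varies by a factor of at most $2$. Dividing the corresponding vectors $\xi_l$ by $\tilde\rho(t_l)$ therefore gives a string, and its cost is at most $4^{k+1}c$. Hence $8^km_k\le4^{k+1}c$, and $m=\sum_km_k\le4c$. By Theorem 2, the error $O(\tilde\rho^2)=o(1)$ is attainable. $\Box$

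\smallskip
\noindent\textbf{Remark 3.}\itshape\quad Advance knowledge of the switching signal is used only for sufficiency. The necessary conditions apply all the more to protocols that lack it.\normalfont

\bigskip
\noindent{\Large\textbf{4. Examples}}
\smallskip

We evaluate the criterion, under (A1)--(A3), for the leader of \cite{Sh}. There $g>0$ is piecewise continuous, $\theta=(x_0(0),v_0(0))^T$, and $\phi=(1,G)^T$ with $G(t)=\int_0^tg$.

\smallskip
\noindent\textbf{Corollary 1.}\itshape\quad Let $T_k\uparrow\infty$ and $w_*>0$. Suppose that in each window $[T_k,T_{k+1}]$ the arcs with $\int w_{jv}\ge w_*$ contain a spanning tree rooted at the leader. For (b) and (c), suppose also that the integrals of the $w_{0v}$ over the windows are bounded.

(a) If $G(T_{k+1})/G(T_k)\to1$, mean square consensus is achievable.

(b) If $\liminf_k G(T_{k+1})/G(T_k)>1$, it is not.

(c) If $g=1$ and $T_k=k^a$ with $a\ge1$, the error $O(t^{-1/a})$ is attainable and $o(t^{-1/a})$ is not.\normalfont

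\smallskip
\noindent\textbf{Proof.} Let $s$ be a cut at $(i,t)$. Take a window that ends by time $t$ and has no $s_v$ in its interior. An arc of mass at least $w_*$ enters the set $\{v\in\mathcal V:s_v\ge T_{k+1}\}$. This arc either contributes at least $w_*\min z_\xi^2$ to $|\xi|_s^2$, the minimum being taken over the window, or lies in $\partial s$ throughout the window.

(a) Suppose there are arbitrarily late strings of cost at most $Lm$. At least half of their elements have $|\xi_l|^2\le2L$. For these, $z_{\xi_l}>1/2$ on the interval
\begin{equation}
J_l=\{t\le t_l:\ G(t)>(1-c)G(t_l)\},\qquad c=1/(2+2\sqrt{2L}).\label{Jl}
\end{equation}
By (\ref{string}) these intervals are disjoint. The number $N$ of windows in each of them tends to infinity, and each such element contributes at least $(N-n)w_*/4$ to the cost. This is a contradiction, so $\Gamma(1)=\infty$.

(b) Take $m=1$, $t_1=T_k$, all $s_v=T_k$, and $z_\xi=G/G(T_k)$. The boundary is empty, and the cost is bounded by a geometric series.

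(c) Let $\rho=(1+t)^{-1/(2a)}$. The strings in (b), multiplied by $\rho(T_k)$, have cost $O(k\rho(T_k)^2)=O(1)$. So $\Gamma(\rho)<\infty$. In a regular $\rho$-string, $|z_{\xi_l}(t_l/2)|\le\sqrt2\rho(t_l)$, so the slope of $z_{\xi_l}$ is less than $5\rho(t_l)/t_l$ in absolute value. On $[0.9t_l,t_l]$ we thus have $z_{\xi_l}>\rho(t_l)/2>\rho/4$, and these intervals are disjoint. For large $t_l$ each contains at least a constant multiple of $\rho(t_l)^{-2}$ windows. Each element therefore contributes at least a positive constant to the cost, and Theorem 2 applies. $\Box$

\smallskip
The topologies of \cite{Sh} satisfy the hypotheses with $T_k=k$, even without balance. On them, the leader with $g(t)=\exp(t^\beta)$, $\beta\ge0$, can be followed if and only if $\beta<1$. In the next example the contacts are much rarer.

\smallskip
\noindent\textbf{Corollary 2.}\itshape\quad Let $g=1$, $n=2$, $\beta>1$ and $\gamma>0$, and let $T_{k+1}=T_k^\beta$ with $T_0$ large. Let $w_{01}=1$, let $w_{12}$ be the indicator function of $\bigcup_k[T_k,T_k+(\log T_k)^\gamma]$, and let all other arcs be absent. Mean square consensus is achievable if and only if $\beta<3/2$ and $\gamma>1$. It is never achieved by a protocol in which the positions are affine functions of the records.\normalfont

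\smallskip
\noindent\textbf{Proof.} If $\beta\ge3/2$, take $m=1$, $t_1=T_{k+1}$, $s=(2T_k,T_{k+1})$ and $z_\xi(t)=t/T_{k+1}$. The boundary has mass $0$, and the cost is at most $1+8T_k^3/(3T_{k+1}^2)\le4$.

If $\gamma\le1$, take the times $t_l=2^lT_k\le T_{k+1}$, the cuts $s^l=(0,t_l)$ and $z_{\xi_l}(t)=t/t_l$. The length has order $\log T_k$, and the cost is $O((\log T_k)^\gamma)$. In both cases $\Gamma(1)<\infty$.

Now let $\beta<3/2$ and $\gamma>1$, and suppose there are arbitrarily late strings of cost at most $Lm$. Keep the elements with $|\xi_l|_{s^l}^2\le2L$, and let $(t,s,\xi)$ be the last of them. The intervals (\ref{Jl}) are disjoint, so $m=O(\log t)$. An affine function with $z(t)=1$ satisfies $\int_0^{s_1}z^2\ge s_1^3/(12t^2)$ for $s_1\le t$. Hence $s_1=O(t^{2/3})$, which forces $i=2$. The last $k$ with $2T_k\le t$ has $T_k>(t/2)^{1/\beta}>s_1$, so its whole contact lies in $\partial s$. The cost is then at least $(\beta^{-1}\log(t/2))^\gamma$, a contradiction.

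Finally, suppose an affine protocol achieves consensus. Its errors are affine in $\theta$, so they converge uniformly for bounded $\theta$. We have $x_1(t)=\psi(t)^T\theta+X(t)$, where $\psi$ is deterministic, $X$ depends only on $W_{01}$, and $\psi-\phi$ is bounded. Compare $\theta=0$ with $\theta=(0,1/T_{k+1})^T$. Conditioning on $W_{01}$ shows that the relative entropy between the two laws of the records of follower 2 up to time $T_{k+1}$ is at most
$$
\frac1{2T_{k+1}^2}\int_0^{T_{k+1}}w_{12}\psi_2^2\,\mathrm d\tau=O\big(T_k^{2-2\beta}(\log T_k)^\gamma\big)\to0 .
$$
The two leaders are at distance $1$ at time $T_{k+1}$, so follower 2 cannot track both. $\Box$

\smallskip
\noindent\textbf{Remark 4.}\itshape\quad For $\beta<3/2$ and $0<\gamma\le1$, the same proof shows that the cost of late strings of length one tends to infinity, although consensus is impossible. So long strings cannot be omitted from the definition of $\Gamma$.\normalfont

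\bigskip
\noindent{\Large\textbf{5. Conclusion}}
\smallskip

For a linear leader with known input and a switching topology known in advance, the quantity $\Gamma$ decides whether mean square consensus under white measurement noises is possible, and at which rates. The protocol in the proof establishes what is attainable and is not meant for direct use: its code is not explicit, its constants are large, and it signals by rapid oscillations. We have not determined the corresponding criteria for bounded controls, for switching signals that are revealed only as time passes, or for almost sure convergence.

\end{document}
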